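# The Price of Noisy Communication in Cooperative Multi-Agent Reinforcement Learning: Tight Bounds from Degrees and Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** With perfect communication, a team of $N$ agents and a central learner acts as a single decision maker. We determine how much noisy communication this takes. Each agent has noisy links to the learner and to its neighbors in a graph, and each link is used $R$ times per step of the environment. Consider the least $R$ that allows $\epsilon$-optimal play in every $\gamma$-discounted cooperative game with $B$-bit local states and actions. On every graph it lies, up to constants, between $B+\rho$ and $B+\rho+\ln L$. Here $L=\ln(N/(\epsilon(1-\gamma)^2))$, and $\rho$ is an explicit function of the degrees. Unions of cliques attain the lower value, and graphs without short cycles attain the upper one. The lower bounds hold for all interactive multi-hop protocols, and the upper bounds can run any centralized learning algorithm. For fixed $B,\gamma,\epsilon$, the cost is $\Theta(\log N)$ without inter-agent links. It is $\Theta(\log\log N)$ on random graphs of degree from order $\log N$ up to $N^{1/\log\log N}$, and $\Theta(1)$ on disjoint cliques of size $\log N$.

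**Keywords:** Reinforcement Learning, Cooperative Multi-Agent Systems, Noisy Networks, Lower Bounds

## 1. Introduction

Cooperative multi-agent systems owe much of their strength to pooled information. If every observation reaches a central learner and every command reaches its agent, the team is one decision maker (Stone and Veloso, 2000), and single-agent Reinforcement Learning (RL) applies to it. Physical links, however, are noisy and have finite rate. Coding over many time steps does not solve the problem, because a command may depend on observations from the same step, and an action cannot be taken back.

Raveh and Meir (2019) studied a learner joined to $N$ agents by noisy links, with further noisy links between agents along a graph $\Gamma$. They observed that $\Gamma$, which is redundant without noise, becomes useful with it. Their PAC bound has an accuracy floor set by the noise, and an agent lowers this floor by averaging its neighbors' copies of the learner's $Q$-function. They also asked how noise and sparsity interact in general, and when a sparse graph is an advantage. Their analysis leaves this open. It treats one-hop linear averaging, has no lower bound, and lets each learner link carry the values needed by a whole neighborhood.

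We keep their architecture, count channel uses, and allow all protocols. Their agents act in independent copies of one environment. We treat general cooperative games, in which an agent's best action can depend on what the others currently see.

Our contributions are as follows. *(i)* On every graph, we determine the necessary number of channel uses per step up to constant factors and an additive doubly logarithmic term. *(ii)* We prove that this term is necessary on every graph without short cycles. This is the main technical result. *(iii)* We show that the term disappears on cliques, so a sparse clustered graph outperforms a far denser random one. *(iv)* We show that the averaging variance found by Raveh and Meir governs the optimal protocol as well.

The closest earlier results concern noisy *broadcast*, where a node sends the same bit to all its neighbors. Gallager (1988) collected $N$ bits with $O(N\log\log N)$ broadcasts on the complete graph, and Goyal et al. (2008) proved this optimal. Dutta et al. (2008) proved a related lower bound for random planar networks. Yang et al. (2017) extended Gallager's method to geometric graphs and, under erasure noise, to random graphs with a sink. On general graphs their bounds differ by up to a logarithmic factor. Broadcast lower bounds do not apply to separate links, where cliques beat them (Theorem 3).

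For long protocols whose mistakes can be undone, logarithmic overhead suffices (Rajagopalan and Schulman, 1994) and is nearly necessary on a star (Braverman et al., 2018). Constant overhead is possible on rapidly mixing graphs of polynomial degree (Alon et al., 2019). Ling and Scarlett (2023) relate error exponents to cuts for one source in a fixed network. Here all $N$ agents compete for the same links.

We borrow local parity checks from Gallager, row and column routing from Alon et al., and correction by sparse recovery from the line of work of Fischer and Parter (2025). Averaging a divergence over single-bit changes of the input is an idea of Goyal et al.

## 2. Background, model, and definitions

A *cooperative game* has $N\ge2$ agents, joint states in $S^N$, joint actions in $A^N$, an arbitrary transition law, a common reward in $[0,1]$, and a discount factor $\gamma\in[0,1)$. Agent $i$ sees coordinate $i$ of the state and chooses coordinate $i$ of the action. The game has *width* $B\ge2$ if $|S|,|A|\le2^B$. We write $V^*$ for the optimal value of a controller that sees the joint state.

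The *nodes* are the agents and the learner. There is a link in each direction between the learner and every agent, and along every edge of $\Gamma$. Agent $i$ has degree $d_i$ in $\Gamma$.

**Assumption 1.** The links are independent copies of a memoryless channel with a finite input alphabet, $q$ output letters, positive capacity, and all transition probabilities at least $p>0$.

This covers additive Gaussian noise followed by quantization. Throughout, $c$ and $C$ are positive constants that depend only on the channel and may change from line to line.

In each step the agents observe their states, the nodes communicate for $R$ synchronous rounds, and the agents act. A round is one use of every link. A node may send different letters on different links, as arbitrary functions of shared randomness and of everything it has seen, including in earlier steps.

**Definition 1.** Let $0<\epsilon\le\frac1{100(1-\gamma)}$. Then $R^*$ is the least $R$ such that, in every game of width $B$, some strategy with $R$ rounds per step has value at least $V^*-\epsilon$ from every initial state. The strategy may depend on the game.

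Put
$$\eta=\epsilon(1-\gamma)^2,\qquad L=\ln\frac N\eta,\qquad \rho=\min\Big\{r\ge1:\ \sum_{i=1}^Ne^{-r(d_i+1)}\le\eta\Big\}.$$
On a $d$-regular graph, $\rho=\max\{1,L/(d+1)\}$.

**Definition 2.** An *emulator* first delivers inputs $x_1,\dots,x_N\in\mathbb F_2^B$ from the agents to the learner. The learner then chooses any $a_1,\dots,a_N\in\mathbb F_2^B$, and the emulator delivers $a_i$ to agent $i$. Its *failure probability* is the worst-case probability that some delivery is wrong.

An emulator with failure probability $\eta$ can run an optimal policy. Coupling with the noiseless run until the first failure bounds the loss by $\sum_{t\ge0}\gamma^t(t+1)\eta=\epsilon$. Its number of rounds therefore bounds $R^*$.

**Definition 3.** An agent $v$ is *$n$-tree-like* if the edges of $\Gamma$ with an endpoint within distance $n$ of $v$ contain no cycle. The *tree radius* $\ell(\Gamma)$ is the supremum of all $n$ for which the agents that are not $n$-tree-like satisfy $\sum_v(d_v+1)\le N$.

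Girth at least $2n+3$ implies $\ell(\Gamma)\ge n$.

## 3. Communication noise tolerant emulation

We first describe the idea. For agent $i$ to have error probability exponentially small in $d_i$, many neighbors must carry information about it. A neighbor cannot forward the messages of all the agents it serves, so it forwards a short hash of them. In the other direction, the learner first finds out which commands were corrupted, and then distributes hashes of the error pattern.

Let $K=\lceil L\rceil$. Agent $i$ chooses $k_i=\min\{d_i,K\}$ neighbors as *helpers*, and is called their *client*. A helper with fewer than $K$ clients puts them in one *group* and is itself the *courier* of that group. Every other helper splits its clients into groups with sizes in $[K,2K)$.

Each agent lies in at most $K$ groups, so any $m$ of these large groups cover at least $m$ agents. By Hall's theorem, we can give each large group one of its members as courier, with no repetitions.

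Each group $G$ has a linear map $h_G:(\mathbb F_2^B)^N\to\mathbb F_2^r$ that depends only on the coordinates in $G$. The maps and the integer $r$ are chosen in Appendix A. Let $V_i$ consist of $i$ and all agents that share a group with $i$. Every message below is protected by a channel code of length $O(r)$.

**Algorithm 1: Gather $x$**

1. Each agent $i$ sends $x_i$ to the learner and to its helpers.
2. For each group $G$, its helper applies $h_G$ to the values it received. It sends the result to the learner through the courier.
3. The learner outputs an $\hat x$ for which the values $\hat x_i$ and $h_G(\hat x)$ disagree with the fewest received messages.

**Algorithm 2: Scatter $a$**

1. The learner sends $a_i$ to agent $i$, which receives $\tilde a_i=a_i+e_i$.
2. The nodes gather $\tilde a$ by Algorithm 1, and the learner computes $e$.
3. For each $G$, the learner sends $h_G(e)$ through the courier to the helper, which forwards it to all members of $G$.
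4. Agent $i$ finds an $\hat e$ supported in $V_i$ that minimizes $|\operatorname{supp}\hat e|$ plus the number of groups $G\ni i$ whose received hash differs from $h_G(\hat e)$. It outputs $\tilde a_i+\hat e_i$.

There are $O(1)$ stages, and every link carries $O(1)$ messages. The two algorithms therefore take $O(r)$ rounds on any graph.

## 4. Communication noise bounds

All three theorems are under Assumption 1.

**Theorem 1.** For every graph,
$$c\,(B+\rho)\ \le\ R^*\ \le\ C\,(B+\rho+\ln L).$$
The upper bound is attained by an emulator with failure probability at most $\eta$.

In particular, $R^*=\Theta(B+\rho)$ on every graph once $2^B\ge L$. For smaller local spaces the degrees do not determine the answer, and both ends of the range occur.

**Theorem 2.** For every graph, $R^*\ge c\min\{\ell(\Gamma),\ln L\}$. Hence, if $\ell(\Gamma)=\Omega(\ln L)$,
$$R^*=\Theta(B+\rho+\ln L).$$

**Theorem 3.** If $\Gamma$ is a disjoint union of cliques, then $R^*=\Theta(B+\rho)$. This is attained by an emulator with failure probability at most $\eta$.

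**Proof sketch.** Full proofs are in Appendices A and B, and here we outline Theorem 2. Near-optimal play requires that flipping one agent's observation changes the law of the others' actions by a divergence of order $L$, on average over agents. We show that this average is at most $C^{R+1}$, however large the degrees are.

To each link and round we assign the information that its noise leaves in a suitable set of later outputs. The sum over the links entering an agent is at most that agent's later influence, because the noises are independent. Without short cycles, this influence is in turn bounded by a sum over the agent's links in later rounds. Summing over agents counts each link a bounded number of times, so the degrees drop out. The main difficulty is that neighbors can echo an agent's messages back to it, which couples the branches of its neighborhood. Lemmas 10–12 handle this.

## 5. Sparsity, noise strength, and learning

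### 5.1 Choice of the graph

Fix $B,\gamma,\epsilon$ and let $N$ grow. The theorems give the following orders. The random graph is treated in Appendix C.

| Graph | $R^*$ |
|---|---|
| No edges | $\Theta(\log N)$ |
| Any $d$-regular graph with $d\le\log N/\log\log N$ | $\Theta\big(\frac{\log N}{d+1}\big)$ |
| Any $d$-regular graph of girth at least $\log\log N$ | $\Theta\big(\frac{\log N}{d+1}+\log\log N\big)$ |
| $G(N,d/N)$ with $C\ln N\le d\le N^{1/\ln\ln N}$ | $\Theta(\log\log N)$ with probability $1-o(1)$ |
| Disjoint cliques of size $d+1$ | $\Theta\big(\frac{\log N}{d+1}+1\big)$ |

By Jensen's inequality, $\rho\ge L/(\bar d+1)$, where $\bar d$ is the average degree. So $\Theta(N\log N)$ edges are necessary and sufficient for a constant number of rounds. Adding edges never hurts, but $N^{1+1/\ln\ln N}$ randomly placed edges do worse than $N\log N$ clustered ones.

### 5.2 Additive noise with quantization

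Suppose a link maps $x=\pm1$ to $\operatorname{sign}(x+\sigma Z)$, with $Z$ standard Gaussian. Let $\sigma=\sigma_L$ on learner links and $\sigma=\sigma_A$ between agents, where $1\le\sigma_L\le\sigma_A$. The variance $\sigma_{c,i}^2$ of the optimal linear average of Raveh and Meir satisfies
$$\sigma_{c,i}^{-2}=\sigma_L^{-2}+\frac{d_i}{\sigma_L^2+\sigma_A^2}.$$

**Theorem 4.** Let $\rho_\sigma=\min\{r\ge1:\sum_ie^{-r/\sigma_{c,i}^2}\le\eta\}$. For every graph, with absolute constants,
$$c\,\rho_\sigma\le R^*\le C\big(\rho_\sigma+\sigma_A^2(B+\ln L)\big).$$

Their variance therefore limits all protocols. Up to the additive term, all agents attain it simultaneously, even though each needs a different command.

### 5.3 Learning

The emulators do not depend on the game. The learner can use them to run any centralized RL algorithm, with finitely valued reward feedback appended to the local states. By coupling, the first $T$ steps are within total variation distance $T\eta$ of the noiseless run. Taking $\eta=\delta/T$ transfers every $T$-step PAC or regret guarantee unchanged, with $\delta$ added to its failure probability. No emulator is cheaper in order on the graphs where the bounds above match, since every emulator bounds $R^*$.

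## 6. Closing remarks

The cost of acting as one agent over noisy links is set by the degrees of the graph, up to a doubly logarithmic term that only short cycles can remove. Three limitations remain. When $B+\rho\ll\ln L$, we do not determine the exact order for graphs between the tree-like and clique cases. We count channel uses and make no claim about decoding time. Finally, the lower bounds use games with coupled agents, so they do not apply to the special case of independent copies of one environment.

## Appendix A. Upper bound proofs

At any fixed rate below capacity, there are codes whose maximal error probability is exponentially small in the block length (Gallager, 1968, Section 5.6). So a *packet* of at most $4r$ bits crosses a link in $O(r)$ rounds with error probability at most $2^{-r}$, whatever its content. We may therefore attach independent *flags* to the packets, each raised with probability $2^{-r}$, such that unflagged packets arrive intact.

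### A.1 General graphs

**Lemma 5.** If $r\ge C(B+\ln K)$, there are maps $h_G$ for which Algorithms 1 and 2 form an emulator with failure probability at most $3\sum_i2^{-r(k_i+1)/4}$.

**Proof.** Join two agents if they share a group. This auxiliary graph has degrees at most $2K^2$. Call $z\in(\mathbb F_2^B)^N$ *connected* if its support is connected in it. Define
$$w_i(z)=|\operatorname{supp}z|+\#\{G\ni i:h_G(z)\ne0\},\qquad \Sigma=\sum_i\ \sum_{z\text{ connected},\ z_i\ne0}\zeta^{w_i(z)},$$
where $\zeta=4\sqrt K\,2^{-r/2}$.

By traversing a spanning tree, we see that at most $(2K^2)^{2m}$ connected sets of size $m$ contain $i$. Choose the $h_G$ independently and uniformly. If $z_i\ne0$, each of the $k_i$ groups containing $i$ has $h_G(z)=0$ with probability $2^{-r}$, independently. Hence
$$\mathbb E\Sigma\le\sum_i(\zeta+2^{-r})^{k_i}\sum_{m\ge1}(4K^42^B\zeta)^m\le\sum_i2^{-r(k_i+1)/4}.$$
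Fix maps for which $\Sigma$ obeys this bound.

The *positions* of $z$ are the agents in its support and the groups with $h_G(z)\ne0$. In Algorithm 1, call an agent *faulty* if its packet to the learner in step 1 is flagged. Call a group faulty if any packet used to compute or deliver its hash is flagged. These events are independent, and each has probability at most $4K2^{-r}$. Among $w$ given positions, at least half are faulty with probability at most $2^w(4K2^{-r})^{w/2}=\zeta^w$.

Suppose $\hat x\ne x$, and let $z$ be the restriction of $\hat x+x$ to one connected component of its support. No group meets two components. Replacing $\hat x$ by $\hat x+z$ therefore removes a disagreement at each nonfaulty position of $z$, adds at most one at each faulty position, and changes nothing else. Since $\hat x$ is a minimizer, at least half the positions of $z$ are faulty. For any $i$ in its support, $z$ has at least $w_i(z)$ positions. So Algorithm 1 fails with probability at most $\Sigma$.

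In Algorithm 2, suppose step 2 succeeds, and fix $i$. Call $j\in V_i$ faulty if its packet in step 1 is flagged. Call $G\ni i$ faulty if one of the at most three packets that bring its hash to $i$ is flagged. These events are again independent.

If $\hat e_i\ne e_i$, then $z=\hat e+e|_{V_i}$ is connected and $z_i\ne0$. Comparing the costs of $\hat e$ and $e|_{V_i}$ shows that at least half of the $w_i(z)$ positions counted in $w_i$ are faulty. The union bound over $i$ and $z$ is $\Sigma$. The two gathers and this last step together fail with probability at most $3\Sigma$. ∎

Take $r=\lceil C(B+\rho+\ln L)\rceil$. The failure probability is then at most
$$\tfrac12\sum_ie^{-\rho(k_i+1)}\le\tfrac12\big(\eta+Ne^{-K}\big)\le\eta.$$
This proves the upper bound in Theorem 1.

### A.2 Cliques

Let $r\ge CB$. For every $t$ there is a code that maps $tr$ bits to $t$ symbols of $4r$ bits and has distance at least $t/2$. It can be chosen greedily, since a ball of radius less than $t/2$ has at most $2^t2^{2rt}\le2^{3rt}$ points.

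A *transfer* sends the $t$ symbols along paths of at most two links, in separate packets. Call it *bad* if at least $t/4$ paths carry a flagged packet. This has probability at most $2^t(2^{1-r})^{t/4}\le2^{-rt/5}$. A transfer that is not bad is decoded correctly.

Consider a clique of size $n$, and let $m=\lceil\sqrt n\rceil$. It simulates a clique on $\mathbb Z_m\times\mathbb Z_m$, with each agent playing at most four roles. This costs a constant factor in rounds. Pad all inputs to $r$ bits, and proceed as follows.

1. Each $(a,b)$ transfers its input to each $(a,b')$, with $t=m$, through the $m$ nodes of column $b+b'$. Each link is used once as a first hop and once as a second hop.
2. With rows and columns exchanged, each node transfers its estimate of its row, which has $mr$ bits, to every node of its column.
3. Each node encodes its estimate of all inputs, with $t=m^2$, and sends the learner the symbol indexed by itself.
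4. The learner encodes all commands of the clique, with $t=m^2$, and sends one symbol to each node. Each node forwards its symbol to all the others.

Call a column bad if one of the $2m^2$ transfers ending in it in steps 1 and 2 is bad. This has probability at most $2m^22^{-rm/5}\le2^{-rm/6}$, independently across columns. All nodes of the other columns know all inputs. So the learner decodes correctly unless at least $m/8$ columns are bad or at least $m^2/8$ packets in step 3 are flagged.

Including step 4, the failure probability for the clique is at most
$$2^m2^{-rm^2/48}+2^{m^2}2^{-rm^2/8}+m^22^{-rm^2/5}\le2^{-rn/50}.$$
Every agent of the clique has $d_i+1=n$. With $r=\lceil C(B+\rho)\rceil$, the sum over cliques is at most $\eta$. Together with the lower bound in Theorem 1, this proves Theorem 3. ∎

## Appendix B. Lower bound proofs

Write $R=R^*$.

### B.1 From games to a single step

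**Lemma 6.** Let $1\le b\le B-1$, and let $f$ map $(\{0,1\}^b)^N$ to itself. There is a deterministic $R$-round protocol in which, on a uniform input $x$, the agents output $f(x)$ except with probability $\theta\le\eta/0.99$.

**Proof.** Let $\theta$ be the least failure probability of a deterministic $R$-round protocol. Consider a game whose states are the inputs $x$ and one absorbing state with no reward. In state $x$, action $f(x)$ earns $1$ and leads to a fresh uniform input. Every other action earns $0$ and leads to the absorbing state. The game has width $B$, and $V^*(x)=1/(1-\gamma)$.

Given the past and the nodes' randomness, a strategy acts in each step as a deterministic protocol. From a uniform start its value is therefore at most $\sum_{t\ge0}\gamma^t(1-\theta)^{t+1}$. Thus
$$\epsilon\ge\frac{\theta}{(1-\gamma)(1-\gamma+\gamma\theta)},$$
which gives $\theta\le\eta+\theta/100$. ∎

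Apply the lemma with $b=1$ and $f_i(x)=x_{i+1}$, with indices modulo $N$. Let $x^v$ be $x$ with bit $v$ flipped. Let $\kappa_v(x)$ be the divergence $\mathrm{KL}(\cdot\|\cdot)$ between the joint laws of the outputs of the agents other than $v$, on inputs $x$ and $x^v$. Let $\kappa_v$ be its average over $x$.

**Lemma 7.** $\sum_ve^{-4\kappa_v}\le\eta$.

**Proof.** Draw $x$ uniformly, and consider the event that every $i\ne v$ outputs $x_{i+1}$. It has probability at least $1/2$ when the protocol runs on $x$. Let $\pi_v$ be its probability when the protocol runs on $x^v$. Data processing gives $\kappa_v\ge\frac12\ln(1/\pi_v)-\ln2$, so $\pi_v\ge\frac14e^{-2\kappa_v}$.

In the second run the input is also uniform, and the event says that the set of wrong agents is $\{v-1\}$ or $\{v-1,v\}$. A given set arises from at most two values of $v$. Hence $\sum_v\pi_v\le2\theta$, and $\sum_ve^{-2\kappa_v}\le9\eta$. Squaring gives the claim, as $81\eta^2\le\eta$. ∎

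### B.2 The lower bound in Theorem 1

Flipping $x_v$ changes only the rules on the $d_v+1$ links leaving $v$. The chain rule gives
$$\kappa_v(x)\le R(d_v+1)\ln(1/p).\tag{1}$$
Lemma 7 now implies $R\ge1$ and $R\ge c\rho$.

For the dependence on $B$, put $b=B-1$. A node has at most $2^bq^{NR}$ possible views, and its letters and output are described by $CNR+b$ bits. So there are at most $\exp\big(CN(NR+b)2^bq^{NR}\big)$ deterministic protocols.

For a uniformly random $f$, the success probability of a fixed protocol is an average of $2^{Nb}$ independent variables in $[0,1]$, each of mean at most $1/4$. By Hoeffding's inequality it reaches $3/4$ with probability at most $\exp(-2^{Nb}/2)$. By Lemma 6, every $f$ has such a protocol. Therefore $2^{(N-1)b}\le CN(NR+b)q^{NR}$, which forces $B\le CR$. ∎

### B.3 Definitions for Theorem 2

If $R\ge\ell(\Gamma)$ there is nothing to prove, so assume $n:=R+1\le\ell(\Gamma)$. Fix the protocol of Lemma 7 and an input $x$. Append a round $n$ in which each agent tells the learner its output without noise, using two of the $q$ letters. All other links send a fixed letter through the channel in that round.

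Let $Y_{uv}^t$ be the output of the link from $u$ to $v$ in round $t$. Let $\mathcal F_t$ be all link outputs up to round $t$. Write $P$ and $\mathbb E$ for their law and its expectation. Given $\mathcal F_{t-1}$, the outputs of round $t$ are independent, and the law $w_{uv}^t$ of $Y_{uv}^t$ depends only on what $u$ has received. On every noisy link,
$$p\le q\,w_{uv}^t(y)\le1/p.\tag{2}$$

The *factor* of a node $u$ is the product of $w^t_{uv}(Y^t_{uv})$ over its outgoing links and over rounds. It involves only links incident to $u$. The probability of a complete record is the product of all factors.

To *mute* a link in a round is to replace its law by the uniform law $\omega$, leaving all other rules unchanged. To *cut* an edge is to mute both of its directions.

For an agent $v$ and $0\le\tau\le n$, define:

- $\mathcal T_{v,\tau}$, the edges of $\Gamma$ with an endpoint within distance $n-\tau$ of $v$;
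- $O_{v,\tau}$, the outputs after round $\tau$ on all links not in $\mathcal T_{v,\tau}$, including all learner links;
- $Z_v^\tau$, for $\tau\ge1$, the outputs of round $\tau$ other than those sent to $v$ by agents.

Let $P^{v,\tau}$ mute all links leaving $v$ after round $\tau$. Writing $u\sim v$ for neighbors in $\Gamma$, set
$$D(v,\tau)=\mathbb E\ln\frac{P(O_{v,\tau}\mid\mathcal F_\tau)}{P^{v,\tau}(O_{v,\tau}\mid\mathcal F_\tau)},\qquad J(u,v,t)=I\big(Y_{uv}^t;\,O_{v,t},Z_v^t\mid\mathcal F_{t-1}\big),$$
$$\bar J(v,t)=\sum_{u\sim v}\big(J(u,v,t)+J(v,u,t)\big).$$

**Lemma 8.** $\sum_{u\sim v}J(u,v,t)\le D(v,t)$.

**Proof.** Given $\mathcal F_{t-1}$, the entries of $Y=(Y^t_{uv})_{u\sim v}$ are independent of each other and of $Z_v^t$. The sum is therefore at most $I(Y;O_{v,t}\mid\mathcal F_{t-1},Z_v^t)$. Only $v$ reads $Y$, so $P^{v,t}(O_{v,t}\mid\mathcal F_t)$ does not depend on $Y$. Mutual information is at most the mean divergence from any such reference law. ∎

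### B.4 A tree-like agent

Fix an $n$-tree-like agent $v$ and $\tau<n$, and write $O=O_{v,\tau}$. The tree $\mathcal T_{v,\tau}$ splits at $v$ into branches, one for each $u\sim v$. Let $H_u$ be the outputs after round $\tau$ on the branch containing $\{u,v\}$. Let $H_u'$ be $H_u$ without the outputs sent from $u$ to $v$.

Fix $\mathcal F_\tau$ and $O$. The factor of any node other than $v$ involves at most one $H_u$. Let $\Lambda_u(H_u)$ be the product of the factors of the agents other than $v$ in branch $u$. Let $\nu_u$ be the probability law proportional to $\Lambda_u$. For $t>\tau$, let $\nu_u^t$ be the law of $Y_{vu}^t$ under $\nu_u$, given the part $H_u^{<t}$ before round $t$.

**Lemma 9.** The following hold whatever rule $v$ follows where it is not muted.

(a) $\nu_u^t$ depends on $H_u$ only through $H_u'$.

(b) If all links leaving $v$ are muted from round $t$ on, then given $(\mathcal F_{t-1},O)$ the $H_u$ are independent, with laws $\nu_u(\cdot\mid H_u^{<t})$.

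(c) If $\{u,v\}$ is cut from round $t$ on, then $Y^t_{vu}$ has law $\nu_u^t$ given $(\mathcal F_{t-1},O)$.

(d) Suppose the edges from $v$ to a set $U$ are cut in all rounds after $\tau$. Then given $(\mathcal F_\tau,O)$, the $H_u'$ for $u\in U$ are independent and distributed as under $\nu_u$.

**Proof.** In (b), the factor of $v$ is determined by $\mathcal F_{t-1}$, and the remaining weight is proportional to $\prod_u\Lambda_u$.

Only $v$ reads $Y_{uv}^t$, so this output enters $\Lambda_u$ only through the term $w_{uv}^t(Y_{uv}^t)$. That term sums to one and involves no later output. Let $\Lambda_u'(H_u')$ be $\Lambda_u$ with all such terms deleted. Under $\nu_u$, given $H_u^{<t}$, the rest of $H_u'$ then has law proportional to $\Lambda_u'$. This proves (a).

If the edge is cut from round $t$ on, $\Lambda_u'$ is the only part of the joint probability that involves $H_u'$ from round $t$ on. This proves (c) and (d). ∎

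The laws $\nu_u^t$ describe modified executions. The next lemma bounds them by information quantities of the real one. Put $\beta_{u,t}=\|\nu_u^t-\omega\|_1$.

**Lemma 10.** For $t>\tau$, both $\mathbb E\beta_{u,t}^2$ and $\mathbb E\ln\big(q\nu_u^t(Y^t_{vu})\big)$ are at most
$$\sum_{t'=t}^nC^{\,t'-t+1}\big(J(u,v,t')+J(v,u,t')\big).$$

**Proof.** Put $I_t=I(Y^t_{uv},Y^t_{vu};O\mid\mathcal F_{t-1})$. For $j\in\{u,v\}$, the set $\mathcal T_{j,t}$ contains all edges at $j$ and is contained in $\mathcal T_{v,\tau}$. So $O$ is a function of $(\mathcal F_{t-1},Z_j^t,O_{j,t})$. Since $Y^t_{vu}$ is part of $Z_v^t$, the chain rule gives
$$I_t\le J(v,u,t)+J(u,v,t).\tag{3}$$

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1},O]$. Let $\Delta_t$ be the $\ell_1$ distance between the laws of $(Y^t_{uv},Y^t_{vu})$ given $(\mathcal F_{t-1},O)$ and given $\mathcal F_{t-1}$. Pinsker's inequality gives $\mathbb E\Delta_t^2\le2I_t$.

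Let $P^{(t)}$ cut $\{u,v\}$ from round $t$ on, and define
$$\lambda_t=\frac1{q^2\,w^t_{uv}(Y^t_{uv})\,w^t_{vu}(Y^t_{vu})}\in[p^2,p^{-2}],\qquad X_t=\frac{P^{(t)}(O\mid\mathcal F_{t-1})}{P(O\mid\mathcal F_{t-1})}.$$
Then $X_{n+1}=1$ and $X_t=\mathbb E_t[\lambda_tX_{t+1}]$. By Lemma 9(c), for every function $\phi$ of one letter,
$$X_t\,\nu_u^t(\phi)=\mathbb E_t\big[\lambda_tX_{t+1}\phi(Y^t_{vu})\big].$$
Also $\mathbb E[\lambda_t\phi(Y^t_{vu})\mid\mathcal F_{t-1}]=\omega(\phi)$. So for $|\phi|\le1$,
$$|X_t\nu_u^t(\phi)-\omega(\phi)|\le p^{-2}\big(\mathbb E_t|X_{t+1}-1|+\Delta_t\big).\tag{4}$$
Taking $\phi=1$ bounds $|X_t-1|$ by the right side of (4). Hence $\beta_{u,t}$ is at most twice that quantity.

Let $\psi(z)=z-1-\ln z$. Since $\psi(z)\ge(\sqrt z-1)^2$, we have $|z-1|\le2\sqrt{\psi(z)}+\psi(z)$. Put $\xi_t=\mathbb E_t\psi(X_{t+1})+\Delta_t^2$. We claim that
$$\psi(X_t)+\beta_{u,t}^2\le C\xi_t.\tag{5}$$

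If $\xi_t$ is below a small constant, the right side of (4) is at most $C\sqrt{\xi_t}\le1/2$. Then (5) follows from $\psi(z)\le(z-1)^2$ for $z\ge1/2$.

Otherwise, use $\beta_{u,t}\le2$ together with
$$\psi(\lambda z)=\psi(\lambda)+\psi(z)+(\lambda-1)(z-1)\le C(1+\psi(z)),\qquad\lambda\in[p^2,p^{-2}].$$
By convexity, $\psi(X_t)\le\mathbb E_t\psi(\lambda_tX_{t+1})\le C(1+\xi_t)$, and (5) follows again.

Let $\Psi_t=\mathbb E\psi(X_t)$. This equals $-\mathbb E\ln X_t$, because $\mathbb EX_t=1$. Taking expectations in (5) gives $\Psi_t+\mathbb E\beta_{u,t}^2\le C(\Psi_{t+1}+I_t)$. Iterating and using (3) bounds both $\Psi_t$ and $\mathbb E\beta^2_{u,t}$ as required.

Finally, Lemma 9(c) and Bayes' rule give
$$q\nu_u^t(Y^t_{vu})=\frac{P^{(t)}(O\mid\mathcal F_{t-1},Y^t_{vu})}{P^{(t)}(O\mid\mathcal F_{t-1})}.$$
By Gibbs' inequality, replacing $P^{(t)}$ by $P$ in the numerator can only increase the expected logarithm. So that expectation is at most $I_t+\Psi_t$. ∎

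**Lemma 11.** $D(v,\tau)\le\sum_{t>\tau}C^{\,t-\tau}\big(1+\bar J(v,t)\big)$.

**Proof.** Let $\mu$ be the law of $H=(H_u)_u$ under $P$, given $(\mathcal F_\tau,O)$. By Lemma 9(b), the corresponding law under $P^{v,\tau}$ is $\nu=\bigotimes_u\nu_u$. On the support of $\nu$, define
$$\tilde\nu(H)=\nu(H)\prod_{t>\tau}\prod_{u\sim v}\frac{w^t_{vu}(Y^t_{vu})}{\nu_u^t(Y^t_{vu})}.$$
This measure has mass at most one. It arises by generating $H$ round by round, drawing each $Y^t_{vu}$ from $w_{vu}^t$ and the rest of the round from its conditional law under $\nu$.

The density $dP/dP^{v,\tau}$ is the product of the terms $qw(Y)$ over the links leaving $v$ after round $\tau$. The link to the learner contributes at most $q^{n-\tau}$. Hence
$$\frac{P(O\mid\mathcal F_\tau)}{P^{v,\tau}(O\mid\mathcal F_\tau)}=\frac{dP}{dP^{v,\tau}}\cdot\frac{\nu(H)}{\mu(H)}\le q^{n-\tau}\,\frac{\tilde\nu(H)}{\mu(H)}\prod_{t>\tau}\prod_{u\sim v}q\nu_u^t(Y^t_{vu}).$$
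Take expected logarithms. We have $\mathbb E\ln(\tilde\nu/\mu)\le0$, and Lemma 10 bounds the remaining terms. ∎

Lemma 11 compares $v$ with a muted agent. We must also compare it with an agent holding the opposite input. This produces first-order terms, which we cancel by reflecting the agent's rule through the uniform law.

**Lemma 12.** $\kappa_v(x)\le C^n\big(1+\sum_{t=1}^n\bar J(v,t)\big)$.

**Proof.** Take $\tau=0$. For $0\le t\le R$, let $Q_t$ be the law in which $v$ follows its rule for the flipped input up to round $t$ and is muted afterwards. Put $D_t=\mathbb E\ln\big(P(O)/Q_t(O)\big)$. Then $D_0=D(v,0)$. Also $\kappa_v(x)\le D_R$, because $O$ contains the final reports of the other agents.

Fix $1\le t\le R$. Let $w_u'$ be the law that the flipped rule prescribes for $Y^t_{vu}$, and put
$$\delta_u=\sum_y\big(qw_u'(y)-1\big)\nu_u^t(y).$$
Then $\delta_u\in[p-1,q-1]$ and $|\delta_u|\le q\beta_{u,t}$. On this interval, Taylor's theorem gives $(1+\delta)^{-1/q}\le(1-\delta/q)(1+C\delta^2)$. So the products
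$$\Pi_1=\prod_u(1+\delta_u),\qquad\Pi_2=\prod_u(1-\delta_u/q),\qquad\Pi_3=\prod_u(1+C\beta_{u,t}^2)$$
satisfy $\Pi_1^{-1/q}\le\Pi_2\Pi_3$.

Write $\langle\cdot\rangle$ for expectation under $Q_{t-1}$ given $O$. The density $dQ_t/dQ_{t-1}$ is $\prod_uqw'_u(Y^t_{vu})$ times a term for the learner link, which is at least $p$. By Lemma 9(b), $Q_t(O)/Q_{t-1}(O)\ge p\langle\Pi_1\rangle$. The Jensen and Cauchy–Schwarz inequalities now give
$$\Big(\frac{p\,Q_{t-1}(O)}{Q_t(O)}\Big)^{1/q}\le\big\langle\Pi_1^{-1/(2q)}\big\rangle^2\le\langle\Pi_2\rangle\langle\Pi_3\rangle.\tag{6}$$

Again by Lemma 9(b), under $Q_{t-1}$ the variable $\Pi_2$ is the conditional expectation of $\prod_u\big(1+1/q-w_u'(Y^t_{vu})\big)$ given $(\mathcal F_{t-1},O)$. This product has mean one, since the $Y^t_{vu}$ are independent and uniform given $\mathcal F_{t-1}$. So $\langle\Pi_2\rangle Q_{t-1}(O)$ is a probability law on $O$, and Gibbs' inequality gives
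$$\mathbb E\ln\langle\Pi_2\rangle\le D_{t-1}.$$

To bound $\Pi_3$, fix a set $U$ of neighbors. By (2), cutting their edges in all rounds changes the probability of a record by a factor of at most $p^{-2n|U|}$ in either direction. It changes probabilities given $O$ by a factor of at most $p^{-4n|U|}$. Apply this with Lemma 9(a) and (d), first to $Q_{t-1}$ and $U$, and then to $P$ and each single edge:
$$\Big\langle\prod_{u\in U}\beta_{u,t}^2\Big\rangle\le\prod_{u\in U}p^{-4n}\nu_u(\beta^2_{u,t})\le\prod_{u\in U}p^{-8n}\,\mathbb E[\beta^2_{u,t}\mid O].$$
Expanding $\Pi_3$ over subsets gives $\mathbb E\ln\langle\Pi_3\rangle\le C^n\sum_u\mathbb E\beta^2_{u,t}$.

Taking expected logarithms in (6), we obtain
$$D_t\le(q+1)D_{t-1}+\ln(1/p)+qC^n\sum_u\mathbb E\beta_{u,t}^2.$$
Iterate over $t$, and apply Lemmas 10 and 11. ∎

### B.5 Proof of Theorem 2

Every link enters exactly one node, so Lemma 8 gives
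$$\sum_v\bar J(v,t)\le2\sum_vD(v,t).\tag{7}$$
For any agent, the chain rule gives $D(v,\tau)\le(n-\tau)(d_v+1)\ln q$. Since $n\le\ell(\Gamma)$, the agents that are not $n$-tree-like contribute at most $N(n-\tau)\ln q$ in total.

Put $a_\tau=1+\frac1N\sum_vD(v,\tau)$, so that $a_n=1$. For a large enough $C$ and all $\tau<n$, Lemma 11 and (7) give
$$a_\tau\le3\sum_{t>\tau}C^{\,t-\tau}a_t.$$
By backward induction, $a_\tau\le(4C)^{n-\tau}$.

Now apply Lemma 12 and (7) to the tree-like agents, and (1) to the rest. For a new constant $C$ and every input $x$,
$$\frac1N\sum_v\kappa_v(x)\le C^{\,n}.$$
Averaging over $x$ and applying Jensen's inequality in Lemma 7 gives $Ne^{-4C^n}\le\eta$. That is, $L\le4C^{R+1}$. Since $R\ge1$, we conclude that $R\ge c\ln L$. ∎

## Appendix C. Proofs for Section 5

### C.1 Random graphs

For $d\ge C\ln N$, Chernoff's bound shows that all degrees are at least $d/2$ with probability $1-o(1)$. Then $\rho=O(1)$.

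Let $n=\lfloor(\ln\ln N)/10\rfloor$. If $v$ is not $n$-tree-like, breadth-first search gives a path from $v$ with $k\le2n+1$ edges, together with one more edge from its last vertex to an earlier one. The expected number of such configurations is at most
$$\sum_{k\le2n+1}kN^{k+1}(d/N)^{k+1}\le(2n+1)^2d^{2n+2}.$$
Given one of them, $d_v+1$ has mean at most $d+3$. The sum in Definition 3 therefore has mean at most $N^{1/5+o(1)}$. By Markov's inequality, $\ell(\Gamma)\ge n$ with probability $1-o(1)$, and Theorem 2 applies. ∎

### C.2 Proof of Theorem 4

A link is a binary symmetric channel with crossover probability $\frac12-\Theta(1/\sigma)$, bounded away from zero. One use contributes divergence at most $C/\sigma^2$. In place of (1) we get
$$\kappa_v\le CR(\sigma_L^{-2}+d_v\sigma_A^{-2})\le2CR\,\sigma_{c,v}^{-2}.$$
Lemmas 6 and 7 do not require the links to be identical, so the lower bound follows.

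For the upper bound, a majority of $O(\sigma^2)$ repetitions has crossover probability at most $1/4$. A packet therefore takes $O(\sigma^2r)$ rounds.

Agents with $\sigma_L^{-2}\ge d_i\sigma_A^{-2}$ have $\sigma_{c,i}^{-2}\le2\sigma_L^{-2}$. They exchange single packets with the learner, using $r=\lceil C(B+\rho_\sigma/\sigma_L^2)\rceil$. Their total failure probability is at most $\eta/2$.

The remaining agents have $\sigma_{c,i}^{-2}\le2d_i\sigma_A^{-2}$. Run Algorithms 1 and 2 with only these agents holding messages and choosing helpers, and with $r=\lceil C(B+\ln L+\rho_\sigma/\sigma_A^2)\rceil$. The proof of Lemma 5 applies with its sums restricted to these agents. It gives failure probability at most $\frac14(\eta+Ne^{-K})\le\eta/2$.

The total number of rounds is $O\big(\rho_\sigma+\sigma_A^2(B+\ln L)\big)$. ∎
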